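# Communication-Efficient Projection-Free Distributed Optimization in General Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Distributed Conditional Gradient Sliding algorithm (DCGS) of Li, Qu and Xu solves smooth convex problems with $O(1/\epsilon)$ communication rounds and $O(1/\epsilon^2)$ linear optimization calls. It measures smoothness and diameter in the Euclidean norm, which can cost a power of the dimension. We give a deterministic projection-free algorithm for an arbitrary norm. It takes $O(1/\sqrt\epsilon)$ rounds on smooth objectives and $O(1/\epsilon)$ rounds on Lipschitz objectives, and the geometry of the norm enters these bounds only through its martingale transform (UMD) constant. The number of linear optimization calls is governed by the uniform smoothness of the norm, and the number of gradients by its uniform convexity. For smooth problems in $\ell_p$ or Schatten-$p$ norms, $2\le p<\infty$, the three counts are simultaneously $O(\epsilon^{-1/2})$, $O(\epsilon^{-1})$ and $O(\epsilon^{-p/(p+2)})$, with no dependence on dimension. The last two exponents are optimal even on one machine.

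## 1 Introduction

In distributed optimization, agents on a network minimize the average of their private objectives by exchanging messages with neighbors. Communication is often the slowest operation. When the feasible set is complicated, projection is also expensive, and one prefers to access the set through a linear optimization oracle (LO).

The Frank-Wolfe algorithm (FW) needs $O(lD^2/\epsilon)$ iterations, where the smoothness $l$ and the diameter $D$ may be measured in *any* norm (Jaggi, 2013). A well-chosen norm can make $lD^2$ smaller than its Euclidean value by a power of the dimension. On a network, however, FW communicates at every iteration.

**Related Work.** The distributed FW algorithm of Wai et al. (2017) uses $O(1/\epsilon)$ rounds and LO calls. Building on Lan, Lee and Zhou (2020), Li, Qu and Xu (2018) separate the two costs. Their DCGS takes $O(1/\epsilon)$ rounds for convex objectives and $O(1/\sqrt\epsilon)$ for strongly convex ones, with $O(1/\epsilon^2)$ LO calls per agent. Nguyen, Li and Zhao (2024), following Lan, Ouyang and Zhou (2021), reduce the gradient count at the same LO order. Running conditional gradient sliding (CGS; Lan and Zhou, 2016) with exact averaging on a spanning tree already gives $O(1/\sqrt\epsilon)$ rounds and $O(1/\epsilon)$ LO calls in the Euclidean norm. We do not claim that case as new.

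Averaging gradients cannot give the same result in other norms. In $\ell_p$ with $p>2$, smooth minimization requires order $\epsilon^{-p/(p+2)}$ gradients (Guzmán and Nemirovski, 2015), so a method that communicates for each gradient needs that many rounds. This leaves the question of whether local work can restore the Euclidean round complexity without increasing either oracle count.

Our construction draws on several earlier ideas. Regularizing a primal and a dual variable jointly, to avoid the lack of a small strongly convex function, is the idea behind area convexity in box geometries (Sherman, 2017; Jambulapati and Tian, 2023). Extracting a potential from a martingale inequality is Burkholder's method, used in online learning by Foster, Rakhlin and Sridharan (2017). Our explicit $\ell_p$ potential is a variant of the Bellman function of Nazarov and Treil (1996). The edge update is a nonlinear relative of ADMM and of the hybrid extragradient step of Solodov and Svaiter (1999). The LO update follows Mirrokni et al. (2017) and Asgari and Neely (2022). The gradient update adapts the accelerated method of Nemirovski and Nesterov (1985).

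**Contributions.**

- For every norm we obtain $O(\beta^2\Delta\sqrt{lD^2/\epsilon})$ rounds on smooth objectives, where $\beta$ is the UMD constant and $\Delta$ is at most the network diameter. The theorem also covers Hölder smooth and nonsmooth objectives.
- The LO and gradient counts contain no factor depending on $\beta$ or on the network.
- For smooth and strongly convex objectives, rounds and gradients are logarithmic in $1/\epsilon$.

The table lists the dependence on $\epsilon$ for smooth convex problems.

| Method | Norm | Rounds | LO calls | Gradients |
|---|---|---|---|---|
| DCGS | $\ell_2$ | $\epsilon^{-1}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| CGS on a tree | $\ell_2$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-1/2}$ |
| FW on a tree | any | $\epsilon^{-1}$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |
| Nemirovski–Nesterov on a tree | $\ell_p$, $p\ge2$ | $\epsilon^{-p/(p+2)}$ | uses projections | $\epsilon^{-p/(p+2)}$ |
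| **This paper** | $\ell_p$, Schatten-$p$, $p\ge2$ | $\epsilon^{-1/2}$ | $\epsilon^{-1}$ | $\epsilon^{-p/(p+2)}$ |

## 2 Problem formulation

There are $m\ge2$ agents on a connected undirected graph. In one round, an agent may send one vector of $\mathbb R^d$ to each neighbor. Fix a shortest-path tree rooted at agent 1. Let $\Delta$ be its depth and $m_e$ the number of agents below the tree edge $e$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$, with dual norm $\|\cdot\|_*$ and unit ball $\mathbb B$. The problem is
$$\min_{x\in X} f(x):=\frac1m\sum_{i=1}^m f_i(x),$$
where $X$ is compact and convex with diameter at most $D$. Let $x^*$ be a minimizer. The agents know one point of $X$. Otherwise $X$ is available only through $\mathrm{LO}(c)\in\arg\min_{s\in X}\langle c,s\rangle$.

Each $f_i:\mathbb R^d\to\mathbb R$ is convex. For some $\alpha\in[1,2]$, all $x,y$ and all subgradients $f_i'(x)$, we assume
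$$f_i(y)\le f_i(x)+\langle f_i'(x),y-x\rangle+l\|y-x\|^\alpha. \tag{1}$$
Smooth functions satisfy (1) with $\alpha=2$, and Lipschitz functions satisfy it with $\alpha=1$. We count rounds, LO calls and (sub)gradient calls. Computations that access neither $X$ nor the $f_i$ are exact and are not counted.

We use three properties of the norm.

*Martingale transforms.* The UMD constant $\beta\ge1$ is the least number such that
$$\mathbb E\Big\|\sum_{k=1}^n \varepsilon_k(Z_k-Z_{k-1})\Big\|^2\le\beta^2\,\mathbb E\|Z_n\|^2 \tag{2}$$
for all martingales on finite probability spaces and all predictable $\varepsilon_k\in[-1,1]$. The transform is self-adjoint, so the dual norm has the same constant.

*Uniform smoothness.* For some $q\ge2$ and $S\ge1$, with $q'=q/(q-1)$, we are given a differentiable $\psi$ satisfying
$$\psi(0)=0,\qquad \psi(x)\ge\|x\|^{q'},\qquad \psi(x+h)\le\psi(x)+\langle\nabla\psi(x),h\rangle+(S\|h\|)^{q'}. \tag{3}$$

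*Uniform convexity.* For some $r\ge2$ and $C\ge1$, we are given a convex $\omega$ satisfying
$$0\le\omega(x)\le(C\|x\|)^r,\qquad \omega(x+h)\ge\omega(x)+\langle\pi,h\rangle+\|h\|^r\quad\text{for }\pi\in\partial\omega(x). \tag{4}$$

Every norm on $\mathbb R^d$ has such constants, by comparison with the Euclidean norm. Section 4.2 gives dimension-free values for common norms.

The communication step needs one more object. For a convex function $R$ on $\mathbb R^d\times\mathbb R^d$ and $\theta\in\partial R(z)$, write
$$B(h)=R(z+h)-R(z)-\langle\theta,h\rangle,\qquad h=(h_1,h_2).$$

**Definition.** A convex function $R\ge0$ with $R(0)=0$ and superlinear growth is a *coupling potential with constant $\tau\ge1$* if $R(x,y)\le\tau(1+\|y\|_*^2)$ whenever $x\in\mathbb B$, and if
$$|\langle h_2',h_1\rangle|\le B(h)+B(h') \tag{5}$$
for all $z$, all $\theta\in\partial R(z)$ and all $h,h'$.

**Proposition 1.**

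(a) Every norm has a coupling potential with $\tau=3\beta^2$.

(b) For $\ell_p$ with $2\le p<\infty$ and $p'=p/(p-1)$, one may take $\tau=320p$ and
$$R(x,y)=64\sum_{j=1}^d\Big(\max\{x_j^2|y_j|^{2-p'},\,|x_j|^p\}+5(p-1)|y_j|^{p'}\Big).$$

## 3 Algorithm

The algorithm runs in phases. Each phase reduces an upper bound on the optimality gap by the factor $3/4$. Define
$$\gamma=\frac{\alpha r}{(\alpha-1)r+\alpha}\ \ge 1 .$$

**Algorithm 1.** Evaluate a subgradient $f'$ at the known feasible point and broadcast $x^0=\mathrm{LO}(f')$. For $k=0,1,\dots$, set $\delta_k=(3/4)^k\,lD^\alpha$ and $x^{k+1}=\mathrm{Phase}(x^k,\delta_k,\rho_k)$. The radii $\rho_k\le D$ are specified in Section 4.

**Procedure Phase$(x^{\rm in},\delta,\rho)$.**

1. Change coordinates by $x\mapsto(x-x^{\rm in})/\rho$, keeping the names $X,f_i,x^*$. Now $0\in X$, and (1) holds with constant $L=l\rho^\alpha$. Put $\Lambda=(L/\delta)^{1/\alpha}$ and $w=6\delta\Lambda$.
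2. Let $N,K,J\in\{1,2,4,\dots\}$ be the smallest powers of two with
$$N\ge384\,\tau\Delta\Lambda,\qquad K\ge(96\,S\Lambda D/\rho)^q,\qquad J\ge(16\,C\Lambda)^\gamma. \tag{6}$$
3. Sum $c=\frac1m\sum_if_i'(0)$ up the tree. Agent $i$ defines
$$F_i(x)=\tfrac1m\big(f_i(x)-f_i(0)-\langle f_i'(0),x\rangle\big).$$
4. Run $\max\{N,K,J\}$ local steps. Each module described below divides these steps into equal consecutive blocks. Throughout a block, it *offers* a fixed finite convex function to each agent it is attached to.
   - At every step, each agent finds a minimizer $x$ over $\mathbb B$ of the sum of its offers $\phi$. It selects $\mu_\phi\in\partial\phi(x)$ such that
$$\Big\langle\sum_\phi\mu_\phi,\ x-x'\Big\rangle\le0\quad\text{for all }x'\in\mathbb B. \tag{7}$$
   - At the end of a block, the agent *reports* to the module the average $(x,\mu)$ of the pairs $(x,\mu_\phi)$ over that block.
5. Let $\bar s$ be the average of the LO answers. The root broadcasts $\bar s/2\in X$. Return this point in the original coordinates.

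**Edge module** (one per tree edge $e$, with child $i$ and parent $j$; $N$ blocks). Put $w_e=wm_e/m$ and start from $\theta=0$. In each block, take $z=(a,b)\in\arg\max\{\langle\theta,\cdot\rangle-R\}$. With $B$ the divergence at $(z,\theta)$, define
$$g(x)=\sup_h\{|\langle h_2,x\rangle|-B(h)\}. \tag{8}$$
Offer $w_e[g(x-a)+\langle b,x\rangle]$ to $i$ and $w_e[g(x-a)-\langle b,x\rangle]$ to $j$. After the two reports, set
$$\theta\leftarrow\theta+\tfrac14\big((\mu_i+\mu_j)/w_e,\ x_i-x_j\big).$$

**LO module** (at the root; $K$ blocks). Put $\sigma_X=2S(D/\rho)K^{-1/q}$ and $\kappa=w/\big(q'(K\sigma_X)^{q'-1}\big)$. Start from $v=0$. In each block, set $\lambda=\kappa\nabla\psi(v)$, compute $s=\mathrm{LO}(c-\lambda)$ and offer $\langle\lambda,x\rangle$. After the report, set $v\leftarrow v+x-s$.

**Gradient module** (one per agent $i$; $J$ blocks). Put $\sigma_F=CJ^{-1/r}$ and $\eta=\frac LmJ^{1-\alpha}\sigma_F^{\alpha-r}$. Start from $\pi_0=0$ and $z_0=0$. In block $t$, compute
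$$\hat x_t=\arg\max\{\langle\pi_{t-1},\cdot\rangle-\omega\},\qquad y_t=\frac{(J+t-1)z_{t-1}+\hat x_t}{J+t},\qquad c_t=F_i'(y_t).$$
Offer $\langle c_t,x\rangle+\eta\big(\omega(x)-\langle\pi_{t-1},x\rangle\big)$. After the report $(x_t,\mu_t)$, set
$$\pi_t=\pi_{t-1}+\frac{\mu_t-c_t}{\eta},\qquad z_t=\frac{(J+t-1)z_{t-1}+x_t}{J+t}.$$

**Communication Mechanism.** Both endpoints of an edge keep a copy of its state and use the same tie-breaking rule. They exchange reports once per edge block, which takes two rounds. A phase therefore costs $2N+2\Delta$ rounds, $K$ LO calls in the whole network, and $J+1$ gradients per agent.

**Trade-off between Communication and LO.** DCGS solves a subproblem over $X$ to a set accuracy between every two exchanges. Here the local points need not be feasible. Their discrepancy from the LO answers accumulates in $v$, and only its average over the phase must be small. Thus $K$ can be chosen independently of $N$.

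**Modularity.** In the Euclidean norm one can take $R(x,y)=\frac12(\|x\|^2+\|y\|^2)$. Then $g=\frac12\|\cdot\|^2$ and the edge module is relaxed ADMM. In other norms the penalty $g$ changes with the state of the edge. Inequality (5) lets one potential pay for both $g$ and its conjugate, so neither has to be strongly convex.

## 4 Theoretical Results

### 4.1 General Norms

**Theorem 1 (Convergence for Convex Objectives).** Assume (1) and set $\rho_k=D$. Then all agents hold the same point $x^k\in X$, which is a convex combination of LO answers, and
$$f(x^k)-f(x^*)\le(3/4)^k\,lD^\alpha .$$

**Corollary 1 (Complexity for Convex Objectives).** Let $0<\epsilon<lD^\alpha$ and $H=(lD^\alpha/\epsilon)^{1/\alpha}$. Algorithm 1 reaches $f(x^k)-f(x^*)\le\epsilon$ with
$$O(\tau\Delta H)\ \text{rounds},\qquad O\big((96SH)^q\big)\ \text{LO calls in total},\qquad O\big((16CH)^\gamma\big)\ \text{gradients per agent}.$$
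The hidden constants are absolute, and one can always take $\tau=3\beta^2$. In particular, if $\alpha=q=2$, the rounds and LO calls are
$$O\Big(\beta^2\Delta\sqrt{lD^2/\epsilon}\Big)\qquad\text{and}\qquad O\big(S^2\,lD^2/\epsilon\big).$$

**Detailed Comparison.** A problem covered by Theorem 1 of Li, Qu and Xu satisfies (1) with $\alpha=2$ in every norm, so one may use the norm that gives the best bound. The Euclidean choice halves both of their exponents. Other choices can also remove a power of $d$ from the Euclidean bounds, including those of CGS.

Their guarantee concerns $\sum_if_i(x_i)$ at separate local points and does not bound the disagreement between those points. This is why their round count can omit $l$ and $\Delta$. Our guarantee holds at a common point, and accuracy $\epsilon/m$ here implies accuracy $\epsilon$ in their sense. For $\alpha=1$ and $q=2$, Corollary 1 gives their orders $O(1/\epsilon)$ and $O(1/\epsilon^2)$ with no smoothness at all.

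**Theorem 2 (Convergence for Strongly Convex Objectives).** Assume (1), and suppose $f(x)-f(x^*)\ge\frac u2\|x-x^*\|^2$ on $X$, as holds when $f$ is $u$-strongly convex. Then the conclusion of Theorem 1 holds with $\rho_k=\min\{D,\sqrt{2\delta_k/u}\}$.

**Corollary 2 (Complexity for Smooth and Strongly Convex Objectives).** In Theorem 2, let $\alpha=2$, $0<u\le l$ and $\epsilon\le lD^2/2$. The LO bound of Corollary 1 still holds. The rounds and the gradients per agent are
$$O\Big(\tau\Delta\sqrt{\frac lu}\,\log\frac{lD^2}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{C^2l}{u}\Big)^{\frac r{r+2}}\log\frac{lD^2}{\epsilon}\Big).$$

**Detailed Comparison.** DCGS needs every $f_i$ to be strongly convex and takes $O(1/\sqrt\epsilon)$ rounds. Corollary 2 needs only quadratic growth of the average on $X$.

### 4.2 $\ell_p$, Schatten and Polyhedral Norms

For $\ell_p$ and Schatten-$p$ norms with $1<p<\infty$, the constant $\beta$ is bounded by a polynomial in $\max\{p,p'\}$, independently of dimension (Hytönen et al., 2016). The Clarkson–McCarthy inequalities and the inequalities of Ball, Carlen and Lieb (1994) give the following choices in (3) and (4).

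| Range | $\psi(x)$ | $(q,S)$ | $\omega(x)$ | $(r,C)$ |
|---|---|---|---|---|
| $p\ge2$ | $\lVert x\rVert^2$ | $(2,\sqrt{p-1})$ | $2^{p-1}\lVert x\rVert^p$ | $(p,2)$ |
| $p\le2$ | $\lVert x\rVert^p$ | $(p',2)$ | $\lVert x\rVert^2/(p-1)$ | $(2,1/\sqrt{p-1})$ |

**Corollary 3 ($\ell_p$ and Schatten Norms).** Up to factors depending only on $p$, the following counts suffice.

| Objectives | Rounds | LO calls | Gradients |
|---|---|---|---|
| $\alpha=2$, $\ 2\le p<\infty$ | $\Delta\sqrt{lD^2/\epsilon}$ | $lD^2/\epsilon$ | $(lD^2/\epsilon)^{p/(p+2)}$ |
| $\alpha=1$, $\ 1<p<\infty$ | $\Delta\, lD/\epsilon$ | $(lD/\epsilon)^{\max\{2,p'\}}$ | $(lD/\epsilon)^{\max\{2,p\}}$ |

For $\ell_p$, the omitted factors in the first row are $O(p)$, $O(p)$ and $O(1)$.

**Improvements.** Take $f_i(x)=\|A_ix-b_i\|_p^2$ with $\|A_i\|_{p\to p}\le1$, a set $X$ inside the unit $\ell_p$ ball, and a fixed $p>2$. Then $lD^2=O(1)$ in $\ell_p$, whereas its Euclidean value can be of order $d^{1-2/p}$. Up to the factor $\Delta$, the round bounds of CGS, FW and the Nemirovski–Nesterov method are then $d^{1/2-1/p}\epsilon^{-1/2}$, $\epsilon^{-1}$ and $\epsilon^{-p/(p+2)}$. Ours is $\epsilon^{-1/2}$.

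Properties (2)–(4) pass to subspaces, and $\ell_\infty^n$ is within a constant factor of $\ell_p^n$ for $p=\max\{2,\ln n\}$. Hence every norm of the form $\max_{j\le n}|\langle a_j,x\rangle|$ admits $\tilde O(\Delta\sqrt{lD^2/\epsilon})$ rounds and $\tilde O(lD^2/\epsilon)$ LO calls on smooth objectives, where $\tilde O$ hides powers of $\log n$. No pyramidal width appears.

For a fixed network, both oracle exponents in Corollary 3 are optimal. On a high-dimensional $\ell_p$ ball, every deterministic method with $T$ gradient calls has worst-case error $\Omega_p(lD^2T^{-1-2/p})$ in the first row (Guzmán and Nemirovski, 2015). In the second row the error is $\Omega_p(lDT^{-1/\max\{2,p\}})$ (Nemirovski and Yudin, 1983). For LO calls, the usual sparsity argument gives the following. Schatten norms contain all these examples as diagonal matrices.

**Proposition 2.** Fix $1<p<\infty$ and $1\le\alpha\le\min\{p,2\}$, and let $q=\max\{2,p'\}$. A method whose output is a convex combination of the given feasible point and LO answers needs $\Omega_p(H^q)$ LO calls on some instance in $\ell_p$.

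The round exponents in Corollary 3 equal those known to be optimal in the Euclidean norm for span-type algorithms (Arjevani and Shamir, 2015). We prove no new lower bound on rounds.

## 5 Conclusions

The Euclidean exponents for communication persist in every norm with a bounded UMD constant, and in the cases of Corollary 3 they come with optimal LO and gradient exponents. The results concern oracle complexity. The coupling potential is explicit for $\ell_p$ with $p\ge2$, but for a general norm it is given by a variational formula. We do not know whether some dependence on $\beta$ is necessary for all protocols. For smooth objectives in $\ell_p$ with $p<2$, our LO bound is $O(\epsilon^{-p'/2})$, and we leave open whether $O(1/\epsilon)$ is possible with $O(1/\sqrt\epsilon)$ rounds.

---

# Supplemental Material

**Outline.** Appendix A proves the convergence theorems for any coupling potential. Appendix B constructs the potentials. Appendix C derives the complexity bounds and Proposition 2.

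## A Proof of Main Theorem

### A.1 Proof of Theorem 1

Write $\operatorname{gap}(x)=f(x)-f(x^*)$. The main step is the following.

**Claim.** If $x^{\rm in}\in X$, $\operatorname{gap}(x^{\rm in})\le\delta$ and $\|x^{\rm in}-x^*\|\le\rho\le D$, then Phase returns a point with gap at most $3\delta/4$.

We work in the coordinates of the phase, so $x^*\in\mathbb B$. For an offer $\phi$ with convex conjugate $\phi^*$, define
$$Q_\phi(x,\mu)=\phi(x)+\phi^*(\mu)-\langle\mu,x^*\rangle .$$
If $\mu\in\partial\phi(x)$, this equals $\langle\mu,x-x^*\rangle$. By (7), at each step these quantities sum to at most zero over the offers of any agent.

Define the *score* of a module as the average over its blocks of $Q_\phi$ at the report. For an edge, add the terms of both endpoints. Since $Q_\phi$ is jointly convex and $\phi$ is fixed within a block, Jensen's inequality gives
$$\text{sum of all scores}\le0. \tag{9}$$
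Let $\bar x_i$ be the average of the points of agent $i$ over the phase. It is also the average of the points that $i$ reports to any one module. We now bound each score from below.

**Lemma 1 (Edge).** The score of the edge $e=(i,j)$ is at least
$$w_e\Big(\frac N{16\tau}\|\bar x_i-\bar x_j\|^2-\frac{4\tau}N\Big).$$

*Proof.* Since $Q_{w_e\phi}(x,\mu)=w_eQ_\phi(x,\mu/w_e)$, we may take $w_e=1$. Consider one block. The function $g$ in (8) is even and convex, and it is finite because $R$ is superlinear. Inequality (5) gives $g(h_1)\le B(h)$, and (8) gives $g^*(h_2)\le B(h)$. Hence
$$B(h)\ge\tfrac12\big(g(h_1)+g^*(h_2)\big). \tag{10}$$
Put $\zeta=(\zeta_1,\zeta_2)=(\mu_i+\mu_j,\ x_i-x_j)$. The conjugate of $g(\cdot-a)\pm\langle b,\cdot\rangle$ at $\mu$ is $g^*(\mu\mp b)+\langle\mu\mp b,a\rangle$. The two endpoint terms therefore sum to
$$\begin{aligned}
Q_i+Q_j&=g(x_i-a)+g(x_j-a)+g^*(\mu_i-b)+g^*(\mu_j+b)+\langle\zeta,z\rangle-\langle\zeta_1,x^*\rangle\\
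&\ge2g(\zeta_2/2)+2g^*(\zeta_1/2)+\langle\zeta,z\rangle-\langle\zeta_1,x^*\rangle ,
\end{aligned}$$
by convexity and the evenness of $g$. On the other hand, (10) gives
$$\begin{aligned}
R^*(\theta+\zeta/4)-R^*(\theta)&=\tfrac14\langle\zeta,z\rangle+\sup_h\big\{\tfrac14\langle\zeta,h\rangle-B(h)\big\}\\
&\le\tfrac14\langle\zeta,z\rangle+\tfrac12g^*(\zeta_1/2)+\tfrac12g(\zeta_2/2).
\end{aligned}$$
Thus $Q_i+Q_j\ge4\big[R^*(\theta+\zeta/4)-R^*(\theta)\big]-\langle\zeta_1,x^*\rangle$.

Sum over the blocks. We have $R^*(0)=0$, and the final state $\theta=\frac14\sum\zeta$ satisfies $R^*(\theta)\ge\langle\theta,(x^*,y)\rangle-R(x^*,y)$ for every $y$. The terms in $\zeta_1$ cancel, so the score is at least
$$\langle y,\bar x_i-\bar x_j\rangle-\frac{4\tau}N\big(1+\|y\|_*^2\big).$$
Maximizing over $y$ proves the lemma. ∎

**Lemma 2 (LO).** The score of the LO module is at least $\langle c,\bar s-x^*\rangle+w\|\bar x_1-\bar s\|-\delta/8$.

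*Proof.* In each block $\mu=\lambda$ and $\langle c-\lambda,s-x^*\rangle\le0$. Therefore
$$Q=\langle\lambda,x-x^*\rangle\ge\langle\lambda,x-s\rangle+\langle c,s-x^*\rangle .$$
We have $\|x-s\|\le1+D/\rho\le2D/\rho$ and $K(2SD/\rho)^{q'}=(K\sigma_X)^{q'}$. The final value of $v$ is $K(\bar x_1-\bar s)$. Summing (3) along the updates of $v$ gives
$$\sum\langle\lambda,x-s\rangle\ge\kappa\Big[\big(K\|\bar x_1-\bar s\|\big)^{q'}-(K\sigma_X)^{q'}\Big]\ge wK\big(\|\bar x_1-\bar s\|-\sigma_X\big).$$
The last step is the tangent inequality for $t\mapsto t^{q'}$ at $K\sigma_X$. Finally, (6) gives $w\sigma_X\le\delta/8$. ∎

**Lemma 3 (Gradient).** The score of the gradient module of agent $i$ is at least $2F_i(\bar x_i/2)-F_i(x^*)-\delta/(8m)$.

*Proof.* The conjugate of the offer at $\mu_t$ is $\eta\,\omega^*(\pi_t)$. Put $d_t=\|x_t-\hat x_t\|$. By (4),
$$\omega(x_t)-\langle\pi_{t-1},x_t\rangle\ge d_t^r-\omega^*(\pi_{t-1}).$$
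Using $\mu_t=c_t+\eta(\pi_t-\pi_{t-1})$, we obtain
$$Q_t\ge\langle c_t,x_t-x^*\rangle+\eta d_t^r+\eta\big[\omega^*(\pi_t)-\omega^*(\pi_{t-1})-\langle\pi_t-\pi_{t-1},x^*\rangle\big]. \tag{11}$$
The brackets telescope to $\omega^*(\pi_J)-\langle\pi_J,x^*\rangle\ge-\omega(x^*)\ge-C^r=-J\sigma_F^r$.

Let $A=J+t$, so that $z_t-y_t=(x_t-\hat x_t)/A$. Apply (1) to $F_i$ at $y_t$, and bound the linearization at $z_{t-1}$ and at $x^*$ by convexity. This gives
$$AF_i(z_t)\le(A-1)F_i(z_{t-1})+F_i(x^*)+\langle c_t,x_t-x^*\rangle+\tfrac LmA^{1-\alpha}d_t^\alpha .$$
Since $A\ge J$ and $d_t^\alpha\le\sigma_F^\alpha+\sigma_F^{\alpha-r}d_t^r$, the last term is at most $\eta\sigma_F^r+\eta d_t^r$. Insert this into (11) and average over $t$. As $F_i(z_0)=0$ and $z_J=\bar x_i/2$, the score is at least
$$2F_i(\bar x_i/2)-F_i(x^*)-2\eta\sigma_F^r .$$
By (6), $2\eta\sigma_F^r=\frac{2\delta}m(C\Lambda)^\alpha J^{-\alpha/\gamma}\le\frac\delta{8m}$. ∎

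*Proof of the Claim.* For $\mathbf x=(x_1,\dots,x_m)$ let $U(\mathbf x)^2=\sum_{e=(i,j)}\frac{m_e}m\|x_i-x_j\|^2$. Define the convex function
$$\mathcal G(\mathbf x,s)=\sum_i\big[2F_i(x_i/2)-F_i(x^*)\big]+\langle c,s-x^*\rangle+w\|x_1-s\|+\frac{wN}{16\tau}U(\mathbf x)^2 .$$
The sum $\sum_em_e/m$ is the average depth of an agent, so it is at most $\Delta$. Also $4\tau w\Delta/N\le\delta/16$ by (6). Hence (9) and the three lemmas give $\mathcal G(\bar{\mathbf x},\bar s)\le5\delta/16$. At the point with $x_1=\dots=x_m=s=x^*$, convexity gives $\mathcal G\le0$ and $\operatorname{gap}(s/2)\le\delta/2$.

Suppose that $\operatorname{gap}(\bar s/2)>3\delta/4$. By continuity, the segment between these two points contains some $(\mathbf x,s)$ with
$$s\in X,\qquad\operatorname{gap}(s/2)=3\delta/4,\qquad\mathcal G(\mathbf x,s)\le5\delta/16. \tag{12}$$
We show that this is impossible.

First we bound the variation of the subgradients. By optimality, there are $\xi_i\in\partial f_i(x^*)$ with $\langle\sum_i\xi_i,x-x^*\rangle\ge0$ on $X$. The functions
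$$b_i(x)=f_i(x)-f_i(x^*)-\langle\xi_i,x-x^*\rangle$$
are nonnegative on $\mathbb R^d$, and their average is at most $\operatorname{gap}(x)$ on $X$. Put $t=\sqrt{1+b_i(x)/\delta}\ge1$. Apply (1) to a step of length $t/\Lambda$ in a steepest descent direction for $f_i'(x)-\xi_i$. Since $L=\delta\Lambda^\alpha$,
$$0\le b_i(x)-\frac t\Lambda\|f_i'(x)-\xi_i\|_*+\delta t^\alpha .$$
As $b_i(x)\le\delta t^2$ and $t^\alpha\le t^2$, it follows that $\|f_i'(x)-\xi_i\|_*\le2\delta\Lambda t$. So for $x\in X$ with gap at most $\delta$,
$$\frac1m\sum_i\|f_i'(x)-\xi_i\|_*^2\le8\delta^2\Lambda^2 .$$
Use this at $0$ and at $s/2$. The vectors $\nu_i=f_i'(s/2)-f_i'(0)$ then satisfy
$$\Big(\frac1m\sum_i\|\nu_i\|_*^2\Big)^{1/2}\le2\sqrt8\,\delta\Lambda\le w .$$

Next, the triangle and Cauchy–Schwarz inequalities along the tree paths give $\frac1m\sum_i\|x_i-x_1\|^2\le\Delta U^2$, where $U=U(\mathbf x)$. By convexity of each $F_i$,
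$$\sum_i2\big[F_i(x_i/2)-F_i(s/2)\big]\ge\frac1m\sum_i\langle\nu_i,x_i-s\rangle\ge-w\|x_1-s\|-w\sqrt\Delta\,U .$$
Since $f(x)=f(0)+\langle c,x\rangle+\sum_iF_i(x)$, we also have
$$\sum_i\big[2F_i(s/2)-F_i(x^*)\big]+\langle c,s-x^*\rangle=2\operatorname{gap}(s/2)-\operatorname{gap}(0)\ge\frac\delta2 .$$
Combining the last two displays,
$$\mathcal G(\mathbf x,s)\ge\frac\delta2-w\sqrt\Delta\,U+\frac{wN}{16\tau}U^2\ge\frac\delta2-\frac{4\tau w\Delta}N\ge\frac{7\delta}{16}.$$
This contradicts (12) and proves the Claim. ∎

Return to the original coordinates, and let $\tilde x$ be the known feasible point. By (1), the choice of $x^0$ and convexity,
$$f(x^0)\le f(\tilde x)+\langle f'(\tilde x),x^*-\tilde x\rangle+lD^\alpha\le f(x^*)+\delta_0 .$$
Each $x^{k+1}$ is the midpoint of $x^k$ and an average of LO answers, so it lies in $X$ and within distance $D$ of $x^*$. Theorem 1 follows from the Claim by induction. ∎

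### A.2 Proof of Theorem 2

If $\operatorname{gap}(x^k)\le\delta_k$, quadratic growth gives $\|x^k-x^*\|\le\rho_k$. The Claim applies, and the same induction proves the theorem. ∎

## B Construction of the Potential

### B.1 Proof of Proposition 1(a)

Write $|z|^2=\|x\|^2+\|y\|_*^2$ for $z=(x,y)$. Consider martingales $Z_k=(X_k,Y_k)$, $0\le k\le n$, driven by independent variables $\xi_k$ that are uniform on $\{0,1,2\}$. Given the past, let $Z_k^0,Z_k^1,Z_k^2$ be the three possible next values, and define the predictable quantity
$$a_k=\langle Y_k^2-Y_k^0,\ X_k^1-X_k^0\rangle .$$

Split step $k$ in two: first reveal whether $\xi_k=2$, then reveal $\xi_k$. The increment of $X$ in the second half is
$$u_k=\tfrac12(X_k^0-X_k^1)\big(\mathbf 1_{\xi_k=0}-\mathbf 1_{\xi_k=1}\big).$$
If instead we first reveal whether $\xi_k=1$, the increment of $Y$ in the second half is
$$v_k=\tfrac12(Y_k^0-Y_k^2)\big(\mathbf 1_{\xi_k=0}-\mathbf 1_{\xi_k=2}\big).$$
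Thus $\sum_k\operatorname{sign}(a_k)u_k$ and $\sum_kv_k$ are martingale transforms of $X$ and $Y$, each in its own refined filtration, and (2) applies to both.

Both $(u_k)$ and $(v_k)$ are martingale differences in the original filtration, so terms with different indices are uncorrelated. Given the past, $\langle v_k,u_k\rangle$ has mean $a_k/12$. Hence
$$\mathbb E\sum_k|a_k|=12\,\mathbb E\Big\langle\sum_kv_k,\sum_k\operatorname{sign}(a_k)u_k\Big\rangle\le12\beta^2\sqrt{\mathbb E\|X_n\|^2\,\mathbb E\|Y_n\|_*^2}\le6\beta^2\,\mathbb E|Z_n|^2. \tag{13}$$

Define
$$R_0(z)=\inf\ \mathbb E\Big[2\beta^2|Z_n|^2-\frac13\sum_{k=1}^n|a_k|\Big],$$
where the infimum runs over all such martingales of finite length with $Z_0=z$. By (13), $R_0\ge0$. The constant martingale gives $R_0(z)\le2\beta^2|z|^2$.

Take three points $z^j=(x^j,y^j)$ with mean $\bar z$. Start at $\bar z$, move to $z^{\xi_1}$, and continue with nearly optimal martingales, padded to a common length. This shows that
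$$3R_0(\bar z)+|\langle y^2-y^0,x^1-x^0\rangle|\le R_0(z^0)+R_0(z^1)+R_0(z^2). \tag{14}$$
Choosing $z^2=(z^0+z^1)/2$ shows that $R_0$ is midpoint convex. Being locally bounded, it is convex.

The function $R=R_0+|\cdot|^2$ is convex, satisfies (14), and obeys $|z|^2\le R(z)\le3\beta^2|z|^2$. Inequality (14) is unchanged when an affine function is subtracted. Applied to $z$, $z+h$ and $z+h'$, it gives
$$3B\big((h+h')/3\big)+|\langle h_2',h_1\rangle|\le B(h)+B(h').$$
Since $B\ge0$, this proves (5). ∎

*Remark.* A potential of quadratic growth cannot exist without the UMD property. Suppose $0\le R(z)\le\tau|z|^2$ and (5) holds. Taking $h=h'$ and summing along any martingale gives $\mathbb E\sum_k|\langle Y_k-Y_{k-1},X_k-X_{k-1}\rangle|\le2\tau\,\mathbb E|Z_n|^2$. By duality, $\beta\le4\tau$.

### B.2 Proof of Proposition 1(b)

For $p=2$ the function is quadratic and the statement is immediate. Let $p>2$ and $s=2-p'\in(0,1)$, and consider the function of two real variables
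$$\varrho(x,y)=\max\{x^2|y|^s,|x|^p\}+5(p-1)|y|^{p'} .$$
The first branch of the maximum is active when $|x|\le|y|^{1-s}$. There, its second derivative in the direction $(h,k)$ is at least
$$2|y|^sh^2-4s|hk|-s(1-s)|y|^{-s}k^2\ \ge\ |y|^sh^2-4|y|^{-s}k^2 .$$
The second branch contributes $p(p-1)|x|^{p-2}h^2$, and the last term of $\varrho$ contributes $5p'|y|^{-s}k^2$. So off the curve $|x|=|y|^{1-s}$ and the line $y=0$, the second derivative of $\varrho$ is at least
$$\max\{|y|^s,|x|^{p-2}\}\,h^2+|y|^{-s}k^2. \tag{15}$$

Consider a segment from $(x,y)$ to $(x+h,y+k)$ that avoids the origin and has $hk\ne0$. It meets the exceptional set finitely often. On the curve, $\varrho$ is a maximum of two smooth functions, so its slope can only jump upward. At $y=0$ the slope is absolutely continuous. Thus $\varrho$ is convex on such segments, and by continuity it is convex everywhere. Moreover, on such a segment the midpoint defect
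$$I(h,k)=\varrho(x+h,y+k)+\varrho(x,y)-2\varrho(x+h/2,y+k/2)$$
is at least the integral over $t\in[0,1]$ of (15), evaluated at $(x+th,y+tk)$, with weight $\min\{t,1-t\}$.

The total weight is $1/4$, and each of the intervals $[\frac18,\frac38]$ and $[\frac58,\frac78]$ has weight $1/16$. On one of them $|x+th|\ge|h|/8$. On one of them $|y+tk|\ge|k|/8$, which implies $|y+tk|\ge|y|/9$. Everywhere, $|y+tk|\le2\max\{|y|,|k|\}$. Therefore
$$I(h,k)\ge\frac{|y|^sh^2}{144},\qquad I(h,k)\ge\Big|\frac h8\Big|^p,\qquad I(h,k)\ge\frac{k^2}{8\max\{|y|,|k|\}^s}.$$
By continuity these bounds hold for all segments, the last one for $k\ne0$.

Let $(h',k')$ be a second displacement from the same point. If $0<|k'|\le|y|$, the first and third bounds and the AM–GM inequality give $I(h,k)+I(h',k')\ge|hk'|/17$. If $|k'|>|y|$, the second and third bounds and Young's inequality give
$$I(h,k)+I(h',k')\ge\tfrac18\big(|h/8|^p+|k'|^{p'}\big)\ge|hk'|/64 .$$
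For any subgradient of $R$, the divergence satisfies $B(h)\ge B(h)-2B(h/2)$, and the right side is the midpoint defect of $R$. Summing over coordinates proves (5).

Finally, $|x|^p+|y|^{p'}\le\varrho(x,y)\le|x|^p+(5p-4)|y|^{p'}$. Hence $R$ is superlinear. Since $p'\le2$, we get $R(x,y)\le320p\,(1+\|y\|_{p'}^2)$ whenever $\|x\|_p\le1$. ∎

## C Complexity of the Algorithm

### C.1 Proof of Corollaries 1 and 3

By Theorem 1, it suffices to run the phases with $\delta_k>\epsilon$. In these phases $\Lambda=(4/3)^{k/\alpha}\in[1,H]$. Rounding to powers of two increases each quantity in (6) by at most a factor of 2. Because $q\ge2$, $\gamma\ge1$ and $\alpha\le2$, each quantity in (6) grows geometrically in $k$ with ratio at least $\sqrt{4/3}$. Each total is therefore at most an absolute constant times the corresponding quantity at $\Lambda=H$. Initialization adds $2\Delta$ rounds, one LO call and one gradient per agent. This proves Corollary 1.

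Corollary 3 follows by substituting the constants of Section 4.2 and Proposition 1. ∎

### C.2 Proof of Corollary 2

There are $O(\log(lD^2/\epsilon))$ phases, and in each of them $\Lambda=\rho_k\sqrt{l/\delta_k}\le\sqrt{2l/u}$. With $\gamma=2r/(r+2)\le2$, the choices (6) give the stated numbers of rounds and gradients. The quantity $\Lambda D/\rho_k=D\sqrt{l/\delta_k}$ does not depend on $\rho_k$, so the LO count is unchanged. ∎

### C.3 Proof of Proposition 2

Let $n\ge2$ be a power of two. For $p\le2$, let $v_1,\dots,v_n$ be the standard basis of $\mathbb R^n$. For $p>2$, let them be the rows of an $n\times n$ Hadamard matrix divided by $n^{1/p}$. In both cases $\|v_j\|_p=1$ and
$$\Big\|\sum_j\lambda_jv_j\Big\|_p\ge\|\lambda\|_{q'},\qquad q'=\min\{p,2\}.$$
For $p>2$ this follows from orthogonality and the power mean inequality.

Let $X$ be the convex hull of the $v_j$, so we may take $D=2$. Let $a$ be their mean, and give every agent the objective $\|x-a\|_p^\alpha$. Let the given feasible point and all LO answers be vertices.

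To check (1), apply (3) with $\psi=\|\cdot\|_p^{q'}$ at $h$ and at $-h$ and add. Concavity and subadditivity of $t\mapsto t^{\alpha/q'}$ then give
$$\|x+h\|_p^\alpha+\|x-h\|_p^\alpha\le2\|x\|_p^\alpha+2(S\|h\|_p)^\alpha .$$
Together with the subgradient inequality at $x-h$, this gives (1) with $l=2S^\alpha$.

After fewer than $n/2$ LO calls, the output uses at most $n/2$ vertices. Its difference from $a$ then has at least $n/2$ coefficients equal to $-1/n$, so its gap is at least $(n^{-1/q}/2)^\alpha$. Taking $n$ to be the largest power of two for which this exceeds $\epsilon$ gives $n=\Omega_p(\epsilon^{-q/\alpha})=\Omega_p(H^q)$. ∎
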